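# An Exact Trade-off for Bandit ε-Regret and the Price of Being Parameter-Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** With full information, one parameter-free algorithm can compete at the optimal rate with the top $\epsilon$ fraction of the actions, for every $\epsilon$ at once. We show that this is impossible in the $N$-armed bandit problem with a non-oblivious adversary, and we determine what is possible instead. For every algorithm there is a single $\eta>0$ such that its worst-case expected $\epsilon$-regret over $T$ rounds is at least
$$(1-o(1))\left(\frac{\ln(1/\epsilon)}{\eta}+\frac{\eta NT}{8}\right)$$
at all small $\epsilon$ for which this regret is sublinear. The same $\eta$ governs the algorithm's high probability bounds. Conversely, for every $\eta$ an efficient algorithm attains all these bounds, including the constants. In particular, not knowing $\epsilon$ costs a factor of $\Theta((\ln N)^{1/4})$.

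## 1 Introduction

This paper asks which of the adaptive guarantees known for the Hedge problem survive under bandit feedback.

The $\epsilon$-regret of a player compares its loss with that of the $\lceil \epsilon N\rceil$-th best of $N$ actions [5]. Using drifting games, Luo and Schapire [9] derived several Hedge algorithms from different potential functions. The exponential potential gives the bound $\ln(1/\epsilon)/\eta+\eta T/2$, which is good only near the $\epsilon$ for which $\eta$ was tuned. Another potential gives NormalHedge.DT, which has no parameter and achieves $O(\sqrt{T\ln(1/\epsilon)+T\ln\ln T})$ for all $\epsilon$ together. It also adapts to the confidence level. The $\ln\ln T$ term was later removed [12], and the resulting rate is optimal [10].

For bandits, Luo and Schapire obtain $O(\sqrt{NT\ln(1/\epsilon)})$ only from the exponential potential, with $\eta$ tuned to $\epsilon$, and they report knowing no other suitable potential. It is natural to look for a bandit counterpart of NormalHedge.DT. We prove that none exists: every bandit algorithm, however it is designed, is limited as though it had committed to one learning rate. Our results are as follows.

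**Lower Bound:** (Sections 3.1 and 3.2) We associate with each algorithm one number $\eta$ that bounds its $\epsilon$-regret from below for all small $\epsilon$, both in expectation and at all small failure probabilities $\delta$. The two parameters enter only through $\ln(1/\epsilon)+\ln(1/\delta)/(\epsilon N)$.

**Matching Algorithm:** (Section 3.3) For each $\eta$ we give an algorithm that meets all these lower bounds to leading order. So the Pareto optimal guarantees form a one-parameter family.

**Applications:** (Section 4) We compute the asymptotically exact price of covering a range of values of $\epsilon$ with one algorithm. We also show that the bandit recipe of [9] cannot certify the $O(\sqrt{NT})$ regret conjectured there.

**Related work:** High probability bounds of order $\sqrt{NT\ln(N/\delta)}$ against the best action are known for EXP3.P and EXP3-IX [3, 11]. The two closest lower bounds also concern the best action, that is, $\epsilon=1/N$. Bacchiocchi, Cesari and Colomboni [4] recently proved that this order is optimal against non-oblivious adversaries. We borrow their device of giving many actions a hidden advantage that is withdrawn after too many plays. Gerchinovitz and Lattimore [6] showed that expected regret $C\sqrt{NT}$ forces regret $\Omega(\sqrt{NT}\ln(1/\delta)/C)$ with probability of order $\delta$. We borrow their use of a visibly good action to make exploration costly. Neither paper compares different values of $\epsilon$ or obtains sharp constants.

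Other known trade-offs concern the regret to individual fixed actions [8], or an unknown number of optimal actions in stochastic bandits [7, 13]. Our trade-off in $\epsilon$ cannot arise in those models, because against an oblivious adversary Poly-INF [1] has expected $\epsilon$-regret $O(\sqrt{NT})$ for every $\epsilon$.

## 2 Reviewing Bandits and ε-Regret

On round $t=1,\dots,T$, the adversary chooses $\boldsymbol\ell_t\in[0,1]^N$ and the player simultaneously chooses an action $i_t$. The player sees only $\ell_{t,i_t}$. Both may randomize, and the adversary may use all earlier actions and losses. The player knows $N$ and $T$.

Let $L_{\mathcal A}=\sum_t\ell_{t,i_t}$ be the loss of the player's algorithm $\mathcal A$. Let $L_i=\sum_t\ell_{t,i}$, and let $L_{(k)}$ be the $k$-th smallest of $L_1,\dots,L_N$. We always take $\epsilon=k/N$ with $k$ a positive integer. The $\epsilon$-regret is
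$$\mathbf R^\epsilon=L_{\mathcal A}-L_{(k)}.$$

Actions are thus ranked by realized loss, as in [9, Section 3]. The proof of the bandit bound in [9, Theorem 5] ranks them by expected loss, which is a different benchmark when the adversary is non-oblivious. For that benchmark Poly-INF again gives $O(\sqrt{NT})$ for every $\epsilon$. Theorem 2 below establishes the rate $O(\sqrt{NT\ln(1/\epsilon)})$ for the realized ranking, for $\epsilon\le1/2$.

A *target* is a pair $(\epsilon,\delta)$ with $0<\delta\le1$. For $\delta<1$, the guarantee of $\mathcal A$ at this target is
$$Q(\epsilon,\delta)=\inf\{r:\ \Pr[\mathbf R^\epsilon>r]\le\delta\text{ for every adversary}\}.$$
We reserve $\delta=1$ for the expectation, so $Q(\epsilon,1)$ is the supremum of $\mathbb E\,\mathbf R^\epsilon$ over adversaries. A target is *$c$-small* if $\epsilon\le c$ and $\delta\in(0,c]\cup\{1\}$. Such a target exists only if $N\ge1/c$.

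Define the *complexity* $\Lambda$ of a target, and a family of linear functions of it, by
$$\Lambda=\ln\frac1\epsilon+\frac{\ln(1/\delta)}{\epsilon N},\qquad F_\eta(\Lambda)=\frac{\Lambda}{\eta}+\frac{\eta NT}{8}.$$
We have
$$F_\eta(\Lambda)\ge\sqrt{NT\Lambda/2},\tag{1}$$
with equality at $\eta=\sqrt{8\Lambda/(NT)}$. So the functions $F_\eta$ are the tangent lines of the curve $\Lambda\mapsto\sqrt{NT\Lambda/2}$.

We use the Azuma–Hoeffding inequality in the following form. If each of $T$ martingale differences lies, given the past, in an interval of length $w$, then their sum exceeds $x\ge0$ with probability at most $\exp(-2x^2/(w^2T))$. The expected maximum of $N$ such sums is at most $w\sqrt{T\ln N/2}$.

## 3 Every Algorithm Has a Learning Rate

### 3.1 The Lower Bound

Our main theorem says that the guarantees of any algorithm lie above a single tangent line. A cap of order $T$ is needed because regret never exceeds $T$.

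**Theorem 1.** *For every $\alpha\in(0,1/2]$ there is $c>0$ such that the following holds whenever $T\ge(N\ln N)/c$. For every algorithm there exists $\eta>0$ such that, for all $c$-small targets,*
$$Q(\epsilon,\delta)\ge\min\{(1-\alpha)F_\eta(\Lambda),\ cT\}.$$

The key step concerns two targets: no algorithm can beat a tangent line on both sides of its point of tangency. The proof is deferred to Appendix A.

**Lemma 1.** *For every $\alpha\in(0,1/2]$ there is $c_0>0$ with the following property. Take two $c_0$-small targets, possibly equal, with complexities $\Lambda_1,\Lambda_2$. Suppose that $\eta>0$ satisfies*
$$\Lambda_1\le\eta^2NT/8\le\Lambda_2\qquad\text{and}\qquad F_\eta(\Lambda_2)\le c_0T.$$
*Then the guarantees $Q_1,Q_2$ of any algorithm at these targets satisfy $Q_j\ge(1-\alpha)F_\eta(\Lambda_j)$ for at least one $j$.*

*Proof of Theorem 1.* Let $c=\min\{c_0/4,c_0^2\}$ and fix an algorithm. Call a $c$-small target *relevant* if $Q<cT$. Only these targets constrain $\eta$, and if there are none then any $\eta$ works.

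We first show that every relevant target satisfies $\sqrt{NT\Lambda/2}\le c_0T$. This inequality holds for every $c$-small target with $\delta\in\{c,1\}$, since then $\Lambda\le2\ln N$. If it fails at $(\epsilon,\delta)$, it therefore holds with equality at $(\epsilon,\delta')$ for some $\delta'\in(\delta,c]$. Lemma 1, applied to two copies of $(\epsilon,\delta')$, gives
$$Q(\epsilon,\delta)\ge Q(\epsilon,\delta')\ge c_0T/2,$$
so $(\epsilon,\delta)$ is not relevant.

For a relevant target let $I=\{\eta>0:(1-\alpha)F_\eta(\Lambda)\le Q\}$. This is a compact interval. It contains $\sqrt{8\Lambda/(NT)}$, by Lemma 1 applied to two copies of the target.

Suppose that two relevant targets with $\Lambda_1\le\Lambda_2$ have disjoint intervals. Then
$$\sqrt{8\Lambda_1/(NT)}\le\max I_1<\min I_2\le\sqrt{8\Lambda_2/(NT)}.$$
At $\eta=\min I_2$ we have $F_\eta(\Lambda_2)\le2cT\le c_0T/2$. A slightly smaller $\eta$ thus satisfies the hypotheses of Lemma 1 and lies in neither interval, which is a contradiction.

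So the intervals intersect pairwise. The supremum of their left endpoints then belongs to all of them. ∎

### 3.2 Designing the Adversary

The adversary behind Lemma 1 does not depend on the player's algorithm. It has a first phase of $T_1$ rounds and a second phase of $T_2=T-T_1$ rounds.

> **Algorithm 1: A Two-Phase Adversary**
>
> **Input:** $T_1$, gaps $0<b\le\Delta\le1/6$, and an accuracy $\beta$ with $1/\beta$ an integer.
>
> Set $\rho=\beta^3/1600$, $W=100\,bT/(\beta N)$ and $U=\{0,\beta,2\beta,\dots,2\}$. For $u\in U$, let $a_t(u)=2b$ in phase 1 and $a_t(u)=(3-u)\Delta$ in phase 2.
>
> 1. Independently, make each action *plain* with probability $1-\rho$, and otherwise give it a uniformly random *type* in $U$.
> 2. At the end of phase 1, let $G$ consist of the $\lceil\beta N/8\rceil$ least played actions, with ties broken by index.
> 3. The *exposure* of action $i$ before round $t$ is $\sum_{\tau<t}a_\tau(0)\mathbf 1\{i_\tau=i\}$. Action $i$ is *live* on round $t$ if this is at most $W$, except that members of $G$ are never live in phase 2.
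> 4. On round $t$, draw independent Bernoulli losses with means
> $$\nu_{t,i}=\begin{cases}1/2-\Delta&\text{if }t>T_1\text{ and }i\in G,\\ 1/2-a_t(u)&\text{if $i$ is live and has type }u,\\ 1/2&\text{otherwise.}\end{cases}$$

Let $M$ be the number of plays outside $G$ in phase 2. Each of them forgoes the visible advantage $\Delta$, so we measure the player's exploration by
$$\mu=\min\{2,\ \Delta M/(bT_2)\}.$$
Define
$$f_1(\mu)=2bT_1+\mu bT_2,\qquad f_2(\mu)=f_1(\mu)+(2-\mu)\Delta T_2.\tag{2}$$

The idea is as follows. One play of an action with hidden advantage $a$ reveals about $2a^2$ nats. At a target of complexity $\Lambda$, enough such actions stay undetected as long as each reveals fewer than $\Lambda$ nats. At the easier target, the comparators are members of $G$ that had a hidden advantage in phase 1, and the regret to them is about $f_1(\mu)$. At the harder target, they are actions outside $G$ whose type is close to $\mu$, and the regret to them is about $f_2(\mu)$.

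Now $f_1$ is increasing and $f_2$ is nonincreasing. We choose the parameters so that $f_j(1)\approx F_\eta(\Lambda_j)$ for both $j$. A player who explores more than $\mu=1$ then fails the first target, and one who explores less fails the second. All types are present from the start, so the adversary need not predict $\mu$.

### 3.3 A Matching Algorithm

We use the mirror descent form of Poly-INF [1, 2], based on the Bregman divergence of $-2\sum_i\sqrt{p_i}$:
$$B(\mathbf q,\mathbf p)=\sum_i\frac{(\sqrt{q_i}-\sqrt{p_i})^2}{\sqrt{p_i}}.$$
The loss estimate modifies the logarithmic estimate of Audibert and Bubeck [1]. Centering losses at $1/2$ is a known way to improve constants [14]. Our center depends on the sampling probability, which keeps the constant $1/8$ valid even for rarely played actions.

> **Algorithm 2: A Bandit Algorithm with Learning Rate $\eta$**
>
> Let $\mathbf p_1$ be uniform, let $\xi=1/(2\sqrt T)$, and let $P$ be the set of distributions with all coordinates at least $1/T$.
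>
> **For** $t=1$ **to** $T$:
>
> 1. Draw $i_t\sim\mathbf p_t$ and observe $\ell_{t,i_t}$.
> 2. For each $i$, set $\lambda_{t,i}=\eta/p_{t,i}$, $\ m_{t,i}=1/\lambda_{t,i}-1/(e^{\lambda_{t,i}}-1)$, and
> $$\hat\ell_{t,i}=m_{t,i}+\frac{\mathbf 1\{i_t=i\}}{\eta}\ln\bigl(1+\lambda_{t,i}(\ell_{t,i}-m_{t,i})\bigr).$$
> 3. Set $\mathbf p_{t+1}=\arg\min_{\mathbf p\in P}\{\xi\,\mathbf p\cdot\hat{\boldsymbol\ell}_t+B(\mathbf p,\mathbf p_t)\}$.

Write $\mathbb E_t$ for expectation given the past and $\boldsymbol\ell_t$. The next two results are proved in Appendix B.

**Lemma 2.** *The estimates are well defined and satisfy:*

1. *$0\le m_{t,i}\le1$ and $|\hat\ell_{t,i}-m_{t,i}|\le\mathbf 1\{i_t=i\}/p_{t,i}$;*
2. *$\ell_{t,i}-\mathbb E_t\hat\ell_{t,i}\le\eta/(8p_{t,i})$;*
3. *$\mathbb E_t\exp\bigl(\eta\sum_{i\in S}(\hat\ell_{t,i}-\ell_{t,i})\bigr)\le1$ for every fixed set $S$ of actions.*

**Theorem 2.** *For all $\eta>0$ and $T\ge N$, Algorithm 2 satisfies, at every target,*
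$$Q(\epsilon,\delta)\le\begin{cases}F_\eta(\Lambda)+10\sqrt{NT}&\text{if }\delta=1,\\ F_\eta(\Lambda+2)+10\sqrt{NT}+6\sqrt{T\ln(2/\delta)}&\text{if }\delta<1.\end{cases}$$
*In particular, for every $\alpha>0$ there is $c>0$, depending only on $\alpha$, such that $Q(\epsilon,\delta)\le(1+\alpha)F_\eta(\Lambda)$ at all $c$-small targets.*

Together, the two theorems show that every algorithm is matched by Algorithm 2 for some $\eta$. This holds within a factor $(1+\alpha)/(1-\alpha)$, simultaneously at all $c$-small targets where its guarantee is below $cT$.

## 4 Applications

**The Price of Being Parameter-Free:** A player who knows $\epsilon$ can reach the curve in Eq. (1). A player who must cover a range of values has to use one tangent line for the whole range.

**Corollary 1.** *For every $\alpha\in(0,1/2]$ there is $c>0$ such that the following holds. Let $T\ge N(\ln N)^2/c^2$, let $1/N\le\epsilon_2\le\epsilon_1\le c$, and put $r=\ln(1/\epsilon_2)/\ln(1/\epsilon_1)$. Then*
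$$\inf_{\mathcal A}\ \max_{\epsilon_2\le\epsilon\le\epsilon_1}\ \frac{Q(\epsilon,1)}{\sqrt{NT\ln(1/\epsilon)/2}}$$
*lies between $1-\alpha$ and $1+\alpha$ times $(r^{1/4}+r^{-1/4})/2$.*

*Proof.* Take $c\le1/e$ small enough for both theorems. With $\Lambda_0=\eta^2NT/8$,
$$\frac{F_\eta(\Lambda)}{\sqrt{NT\Lambda/2}}=\frac12\left(\sqrt{\Lambda/\Lambda_0}+\sqrt{\Lambda_0/\Lambda}\right).$$
Over an interval of values of $\Lambda$, this is largest at an endpoint. The maximum is smallest when $\Lambda_0$ is the geometric mean of the endpoints, and it then equals $(r^{1/4}+r^{-1/4})/2$. The cap in Theorem 1 does not matter, because $cT/\sqrt{NT\ln N/2}\ge\sqrt{\ln N}\ge r^{1/4}$. ∎

Fix $\alpha=1/2$ and let $N$ grow. Taking $\epsilon_2=1/N$ and $\epsilon_1=\lfloor cN\rfloor/N$ shows that covering all $\epsilon\le1/2$ costs a factor $\Omega((\ln N)^{1/4})$. Theorem 2 with $\Lambda_0=\sqrt{\ln N}$ attains this order. Hence **no bandit algorithm has expected $\epsilon$-regret $O(\sqrt{NT\ln(1/\epsilon)})$ for all $\epsilon\le1/2$ simultaneously.**

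Theorem 1 also gives a product bound. If $\epsilon\le c$ and both guarantees below are less than $cT$, then
$$Q(\epsilon,1)\cdot Q(1/N,1)\ge(1-\alpha)^2\,\frac{NT\ln N}{8}.$$
So regret $O(\sqrt{NT})$ to a small constant fraction of the actions forces regret $\Omega(\sqrt{NT}\,\ln N)$ to the best one.

**Limits of the Drifting-Games Recipe:** Luo and Schapire conjectured that some potential yields regret $O(\sqrt{NT})$. Their guarantee cannot give this, even for the ranking by expected loss.

The potentials in [9, Theorems 4 and 5] are convex, have nonincreasing second derivatives, and satisfy $\Phi_T(s)\ge\mathbf 1\{s\le-R\}$ and
$$\Phi_{t-1}(s)\ge(\tfrac12+N\alpha_t)\Phi_t(s-1)+(\tfrac12-N\alpha_t)\Phi_t(s+1),$$
where $2\alpha_t(\Phi_t(s-1)-\Phi_t(s+1))\ge\Phi_t''(s-1)$ for all $s$. Regret $R$ to the best action is certified when $\Phi_0(0)<1/N$.

Let $z$ equal $N-1$ with probability $1/N$ and $-1$ otherwise. Then $z\ge-1$, $\mathbb Ez=0$ and $\mathbb Ez^2=N-1$. Convexity and Taylor's theorem give
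$$\Phi_{t-1}(s)\ge\Phi_t(s)+\tfrac N2\Phi_t''(s-1)\ge\mathbb E\,\Phi_t(s+z).$$
Thus $\Phi_0(0)\ge\Pr[z_1+\dots+z_T\le-R]$ for independent copies of $z$. By the central limit theorem, a certificate requires $R\ge(x_N-o(1))\sqrt{(N-1)T}$ as $T\to\infty$. Here $x_N\sim\sqrt{2\ln N}$ is the upper $1/N$ quantile of the standard normal distribution.

## A Proof of Lemma 1

Fix $\beta\le\alpha/11$ with $1/\beta$ an integer. Throughout, $c_0$ is sufficiently small as a function of $\beta$ alone. Write the targets as $(k_j/N,\delta_j)$, and put $F_j=F_\eta(\Lambda_j)$ and $\Lambda_0=\eta^2NT/8$.

The hypotheses and Eq. (1) give $N\ge1/c_0$, $\Lambda_j\ge\ln(1/c_0)$ and $T\ge N\Lambda_2/(2c_0^2)$. So $N$, $\Lambda_j$ and $T/N$ may all be assumed larger than any given function of $\beta$.

**Step 1: Parameters.** Run Algorithm 1 with
$$b=(1-3\beta)\frac{\eta N}{8},\qquad T_1=\left\lfloor(1-\beta)T\frac{\Lambda_1}{\Lambda_0}\right\rfloor,\qquad bT_1+\Delta T_2=bT\frac{\Lambda_2}{\Lambda_0},$$
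where the last equation defines $\Delta$.

Since $\Lambda_1\le\Lambda_0\le\Lambda_2$, we have $T_2\ge\beta T$ and $\Delta\ge b$. From the identity $F_j=(\eta NT/8)(1+\Lambda_j/\Lambda_0)$ we get $\Delta\le F_2/T_2\le c_0/\beta$. So the inputs are valid. Also
$$bT=(1-3\beta)\sqrt{NT\Lambda_0/8}\ge\sqrt{NT}\ge N.\tag{3}$$

By Eq. (2), $f_1(1)=b(T+T_1)$ and $f_2(1)=bT(1+\Lambda_2/\Lambda_0)$. Using $\beta T\ge1$ to absorb the rounding of $T_1$, we obtain
$$(1-4\beta)F_j\le f_j(1)\le F_j.\tag{4}$$
Each $f_j$ is affine and nonnegative on $[0,2]$, so $0\le f_j\le2F_j$ there.

Finally, put $K_1=8b^2T_1/N$ and $K_2=8b(bT_1+\Delta T_2)/N$. Then
$$K_1\le K_2,\qquad K_j\le(1-3\beta)^2\Lambda_j.\tag{5}$$

**Step 2: The player's loss.** We have $\sum_t\nu_{t,i_t}=T/2-\Delta(T_2-M)-H$, where $H\ge0$ is the total advantage collected from live actions that are not plain. Since $a_t(u)\le a_t(0)\le3\Delta$, each such action contributes at most $W+3\Delta$, which is at most $2W$ by Eq. (3).

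Put $V=H+|L_{\mathcal A}-\sum_t\nu_{t,i_t}|$. Then, always,
$$L_{\mathcal A}\ge T/2-\Delta T_2+\mu bT_2-V.\tag{6}$$
The martingale inside the absolute value has variance at most $T/4$. So by Eq. (3),
$$\mathbb EV\le2\rho NW+\frac{\sqrt T}{2}=\frac{\beta^2bT}{8}+\frac{\sqrt T}{2}\le\frac{\beta^2bT}{4}.\tag{7}$$

**Step 3: The posterior of the types.** Let $\mathcal T=(i_t,\ell_{t,i_t})_{t\le T}$ be the transcript. It determines $G$, $\mu$, $L_{\mathcal A}$, and which actions are live on each round. Define
$$Z_{i,u}=\prod_t\bigl(1+2a_t(u)(1-2\ell_{t,i})\bigr),\qquad K_{i,u}=\sum_t2a_t(u)^2,$$
where $t$ ranges over the rounds on which $i$ is both live and played.

Given the types, the probability of a transcript is a factor independent of the types, multiplied by $Z_{i,u}$ for each action $i$ that has a type $u$. The types are therefore independent given $\mathcal T$, and
$$\Pr[i\text{ has type }u\mid\mathcal T]=\frac{\rho}{|U|}\frac{Z_{i,u}}{Z_i},\qquad Z_i=1-\rho+\frac{\rho}{|U|}\sum_{u'\in U}Z_{i,u'}.$$

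Condition on $i$ being plain. Each loss appearing in $Z_{i,u}$ is then a fair coin given the past, so $Z_{i,u}$ and $Z_i$ have mean one. For $y$ small enough in terms of $\beta$,
$$\frac{(1+y)^{-\beta}+(1-y)^{-\beta}}2=1+\frac{\beta(1+\beta)}2y^2+O(y^4)\le\exp\left(\frac{\beta(1+2\beta)}2y^2\right).$$
Apply this round by round with $y=2a_t(u)\le6c_0/\beta$. It shows that $(Z_{i,u}e^{(1+2\beta)K_{i,u}})^{-\beta}$ is the final value of a nonnegative supermartingale that starts at one.

Choose $x=x(\beta)$ with $1/x+|U|x^{-\beta}\le\rho$. By Markov's inequality, with conditional probability at least $1-\rho$ we have both $Z_i\le x$ and $Z_{i,u}\ge e^{-(1+2\beta)K_{i,u}}/x$ for all $u$.

Put $\kappa=\rho/(|U|x^2)$, and call $i$ *typical* if
$$\Pr[i\text{ has type }u\mid\mathcal T]\ge\kappa\,e^{-(1+2\beta)K_{i,u}}\quad\text{for all }u\in U.\tag{8}$$
Removing the conditioning, each action is atypical with probability at most $2\rho$.

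Let $\mathcal E$ be the event that at most $\beta N/16$ actions are atypical and that
$$L_{\mathcal A}\ge T/2-\Delta T_2+\mu bT_2-\beta bT.\tag{9}$$
This event is determined by $\mathcal T$. By Eqs. (6) and (7) and Markov's inequality,
$$\Pr[\mathcal E^c]\le32\rho/\beta+\beta/4\le\beta/2.$$

**Step 4: Many candidate comparators.** Let $\bar L_i=\sum_t\nu_{t,i}$. We claim that on $\mathcal E$, for each $j\in\{1,2\}$, the transcript determines a type $u$ and a set $S$ of at least $\beta N/16$ typical actions such that every $i\in S$ satisfies:

- (a) $K_{i,u}\le(1+\beta)K_j$;
- (b) if $i$ has type $u$, then $L_{\mathcal A}-\bar L_i\ge f_j(\mu)-\beta F_j$.

*Case 1: $j=1$, or $j=2$ and $\mu=2$.* Here $f_j(\mu)=f_1(\mu)$. Take $u=0$, and let $S$ be the set of typical members of $G$. It has size at least $\beta N/16$.

In phase 1, each member of $G$ was played at most $T_1/(N-|G|+1)\le(1+\beta)T_1/N$ times. This gives (a). It also bounds the action's exposure in phase 1 by $4bT/N\le W$, so the action was live throughout that phase. If it has type $u$, then $\bar L_i=T/2-2bT_1-\Delta T_2$. Now (b) follows from Eq. (9) and $bT\le F_j$.

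*Case 2: $j=2$ and $\mu<2$.* Here $M=\mu bT_2/\Delta$. Let $u$ be the smallest element of $U$ with $u\ge\mu$. Since $4-\mu(3-\mu)^2=(1-\mu)^2(4-\mu)\ge0$,
$$\sum_{i\notin G}K_{i,u}\le8b^2T_1+2(3-\mu)^2\Delta^2M\le8b^2T_1+8b\Delta T_2=NK_2.$$
So at most $N/(1+\beta)\le(1-\beta/2)N$ actions outside $G$ violate (a).

The total exposure of the actions outside $G$ is at most $2bT_1+3\Delta M\le6bT$. So at most $6bT/W\le\beta N/16$ of them ever cease to be live.

Discard these two groups, the atypical actions, and $G$, which has size at most $\beta N/4$. At least $\beta N/8$ actions remain, and they form $S$. If $i\in S$ has type $u$, then $\bar L_i=T/2-2bT_1-(3-u)\Delta T_2$. Since $u\le\mu+\beta$, Eq. (9) gives
$$L_{\mathcal A}-\bar L_i\ge f_2(\mu)-\beta(\Delta T_2+bT).$$
This proves (b), because $\Delta T_2+bT\le f_2(1)\le F_2$.

**Step 5: Enough candidates have the right type.** Let $\bar R_j=L_{\mathcal A}-\bar L_{(k_j)}$, where $\bar L_{(k)}$ is the $k$-th smallest of the $\bar L_i$. Let $\mathcal B_j$ be the event $\bar R_j\ge f_j(\mu)-\beta F_j$. We show that on $\mathcal E$,
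$$\Pr[\mathcal B_j\mid\mathcal T]\ge\min\{1-\beta,\ 4\delta_j/\beta\}.\tag{10}$$

Drop the index $j$ and condition on $\mathcal T$. Note that $(1+2\beta)(1+\beta)(1-3\beta)^2\le1-\beta$. So by (a) and Eqs. (5) and (8), the $n=|S|$ candidates have type $u$ independently, each with probability at least $q=\kappa e^{-(1-\beta)\Lambda}$. By (b), it suffices to bound $\Pr[X\ge k]$ from below for $X\sim\mathrm{Binomial}(n,q)$.

We have $n\ge\beta N/16\ge k$. Since $Ne^{-\Lambda}=k\delta^{1/k}$ and $\Lambda$ is large,
$$nq\ge\frac{\beta\kappa}{16}e^{\beta\Lambda}\,k\delta^{1/k}\ge\frac{24}{\beta^2}\,k\delta^{1/k}.$$

If $nq\ge4k/\beta$, Chebyshev's inequality gives $\Pr[X<k]\le\Pr[X<nq/2]\le4/(nq)\le\beta$.

Otherwise let $y=nq/(2k)<2/\beta$, and form $k$ disjoint groups of $\lfloor n/k\rfloor\ge n/(2k)$ trials. Each group contains a success with probability at least
$$1-e^{-y}\ge\frac y{1+y}\ge\frac{\beta y}3\ge\frac4\beta\,\delta^{1/k}.$$
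All $k$ groups do so with probability at least $(4/\beta)^k\delta\ge4\delta/\beta$. This proves Eq. (10).

**Step 6: From means to realized losses.** Let $D=\max_i(L_i-\bar L_i)$, so that $\mathbf R^{\epsilon_j}\ge\bar R_j-D$. Given the types and the past, $\ell_{t,i}$ has mean $\nu_{t,i}$. The Azuma–Hoeffding inequality and Eq. (1) therefore give
$$\mathbb ED\le\sqrt{T\ln N/2}\le\beta F_j,\qquad\Pr[D>\beta F_j]\le Ne^{-\beta^2N\Lambda_j}<\delta_j.\tag{11}$$
The last inequality holds because $\delta_j\ge e^{-k_j\Lambda_j}\ge e^{-c_0N\Lambda_j}$, while $c_0\le\beta^2/2$ and $N$ is large.

**Step 7: Conclusion.** Choose $j=1$ if $\mathbb E\mu\ge1$, and $j=2$ otherwise. The affine function $f_1$ is increasing, and $f_2$ has slope $(b-\Delta)T_2\le0$. So in either case, by Eq. (4),
$$\mathbb Ef_j(\mu)\ge f_j(1)\ge(1-4\beta)F_j.\tag{12}$$

*Suppose $\delta_j\le c_0$.* Since $f_j\le2F_j$, Eq. (12) implies that $f_j(\mu)\ge(1-6\beta)F_j$ with probability at least $\beta$. The intersection of this event with $\mathcal E$ is determined by $\mathcal T$ and has probability at least $\beta/2$. The minimum in Eq. (10) equals $4\delta_j/\beta$, so
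$$\Pr[\bar R_j\ge(1-7\beta)F_j]\ge2\delta_j.$$
By Eq. (11), $\Pr[\mathbf R^{\epsilon_j}\ge(1-8\beta)F_j]>\delta_j$. Hence $Q_j\ge(1-8\beta)F_j$.

*Suppose $\delta_j=1$.* Then Eq. (10) gives $\Pr[\mathcal B_j^c]\le2\beta$. We have $|G|\ge k_j$, and every $i\in G$ has $\bar L_i\le T/2-\Delta T_2$. So Eq. (6) shows that $\bar R_j\ge-V$ always. Consequently,
$$\mathbf R^{\epsilon_j}\ge f_j(\mu)-\beta F_j-2F_j\mathbf 1\{\mathcal B_j^c\}-V-D.$$
Taking expectations and using Eqs. (7), (11) and (12) gives $Q_j\ge(1-11\beta)F_j$.

In both cases $Q_j\ge(1-\alpha)F_j$. ∎

## B Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* Drop the indices. Put $g=\lambda/(e^\lambda-1)$, so that $m=(1-g)/\lambda$ and
$$0<g\le1\le g+\lambda=ge^\lambda.$$
This gives $0\le m\le1$. The argument of the logarithm is $y=1+\lambda(\ell-m)=g+\lambda\ell$, which lies in $[g,ge^\lambda]$. That interval contains $1$, so $|\ln y|\le\lambda$. This proves statement 1.

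Next, $\ell-\mathbb E_t\hat\ell=h(y)/\lambda$, where $h(y)=y-1-\ln y$. The function $h$ is convex and $h(g)=h(ge^\lambda)$, so $h(y)\le h(g)$. Since $1-m+me^\lambda=1/g$ and $\lambda m=1-g$,
$$h(g)=\ln(1-m+me^\lambda)-\lambda m\le\lambda^2/8,$$
by Hoeffding's lemma for a Bernoulli variable of mean $m$. This proves statement 2.

Finally, let $z=\eta\sum_{i\in S}(\ell_{t,i}-m_{t,i})$. Only one action is played, so the expectation in statement 3 equals
$$e^{-z}\Bigl(1+\sum_{i\in S}p_{t,i}\lambda_{t,i}(\ell_{t,i}-m_{t,i})\Bigr)=e^{-z}(1+z)\le1.\qquad∎$$

*Proof of Theorem 2.* For any $\mathbf q\in P$, the first-order optimality condition for $\mathbf p_{t+1}$ gives
$$\xi(\mathbf p_t-\mathbf q)\cdot\hat{\boldsymbol\ell}_t\le B(\mathbf q,\mathbf p_t)-B(\mathbf q,\mathbf p_{t+1})+\Bigl[\xi(\mathbf p_t-\mathbf p_{t+1})\cdot\hat{\boldsymbol\ell}_t-B(\mathbf p_{t+1},\mathbf p_t)\Bigr].$$

Fix a coordinate $i$, and write $p_{t+1,i}=s^2p_{t,i}$ with $s>0$, and $x=\xi\sqrt{p_{t,i}}\,\hat\ell_{t,i}$. By Lemma 2(1) and $p_{t,i}\ge1/T$, we have $x\ge-1/2$. The contribution of this coordinate to the bracket is
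$$\sqrt{p_{t,i}}\bigl(x(1-s^2)-(s-1)^2\bigr)\le\sqrt{p_{t,i}}\,\frac{x^2}{1+x}\le2\xi^2p_{t,i}^{3/2}\hat\ell_{t,i}^2.$$
Lemma 2(1) also gives
$$\sum_ip_{t,i}^{3/2}\hat\ell_{t,i}^2\le1+2p_{t,i_t}^{1/2}+p_{t,i_t}^{-1/2}\le4p_{t,i_t}^{-1/2}.$$

Put $\zeta_t=(Tp_{t,i_t})^{-1/2}$. Then $0<\zeta_t\le1$ and $\mathbb E_t\zeta_t\le\sqrt{N/T}$. Summing over $t$ and using $B(\mathbf q,\mathbf p_1)\le2\sqrt N$, we obtain, on every run and for all $\mathbf q\in P$,
$$\sum_t(\mathbf p_t-\mathbf q)\cdot\hat{\boldsymbol\ell}_t\le4\sqrt{NT}+4\sum_t\zeta_t.\tag{13}$$

Let $\mathbf v$ be uniform on the $k$ best actions, and take $q_i=(1-N/T)v_i+1/T$. Define
$$\hat L_i=\sum_t\hat\ell_{t,i},\qquad\Gamma=\max_{|S|=k}\frac1k\sum_{i\in S}(\hat L_i-L_i).$$
Then $\sum_iv_i\hat L_i\le L_{(k)}+\Gamma$. By Lemma 2(1),
$$\frac1T\sum_i\hat L_i\le N+\sum_t\zeta_t^2\le\sqrt{NT}+\sum_t\zeta_t.$$
Since $L_{(k)}\ge0$, Eq. (13) yields
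$$\mathbf R^\epsilon\le\sum_tY_t+5\sqrt{NT}+\Bigl(1-\frac NT\Bigr)\Gamma,\qquad Y_t=\ell_{t,i_t}-\mathbf p_t\cdot\hat{\boldsymbol\ell}_t+5\zeta_t.\tag{14}$$
By Lemma 2(2), $\sum_t\mathbb E_tY_t\le\eta NT/8+5\sqrt{NT}$.

*Expectation.* By convexity, $e^{\eta\Gamma}\le\frac1k\sum_{i=1}^Ne^{\eta(\hat L_i-L_i)}$. Each term of the sum has mean at most one by Lemma 2(3). Jensen's inequality gives $\mathbb E\Gamma\le\ln(N/k)/\eta$, and Eq. (14) gives the bound for $\delta=1$.

*High probability.* Apply Lemma 2(3) and Markov's inequality to each of the at most $(eN/k)^k$ sets $S$ of size $k$. With probability at least $1-\delta/2$,
$$\Gamma\le\frac{k\ln(eN/k)+\ln(2/\delta)}{k\eta}\le\frac{\Lambda+2}\eta.$$
By Lemma 2(1), given the past and $\boldsymbol\ell_t$, the variable $Y_t$ lies in an interval of length $1+2+5=8$. So with probability at least $1-\delta/2$,
$$\sum_t(Y_t-\mathbb E_tY_t)\le6\sqrt{T\ln(2/\delta)}.$$
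Eq. (14) now gives the bound for $\delta<1$.

Finally, a $c$-small target has $\Lambda\ge\ln(1/c)$ and $\ln(1/\delta)\le cN\Lambda$. By these inequalities and Eq. (1), the ratios of $2/\eta$, $\sqrt{NT}$ and $\sqrt{T\ln(2/\delta)}$ to $F_\eta(\Lambda)$ all tend to zero with $c$, uniformly in the other parameters. This proves the last statement. ∎
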